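# Sharp Separation Thresholds for Clustering Sub-Gaussian Mixtures When Almost All Points Are Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the inlier part of the clustering matrix of a sub-gaussian mixture in $\mathbb R^d$. A cluster may hold only a fraction $\alpha\to0$ of the data, and the outliers are adversarial. Srivastava, Sarkar and Hanasusanto showed that rounding a Gaussian kernel matrix solves this problem, for any number of outliers, once the signal-to-noise ratio exceeds $8\sqrt d$. We find the smallest ratio at which any estimator can do so, including the leading constant. With $L=\log(1/\alpha)$ and polynomially many samples, its square is $\min\{2d,4L\}$ if $d=o(L^2)$, and $8L$ if $d=\Omega(L^2)$. Linear programs attain all three values. For $L\ll d\ll L^2$ we also find the exact error exponent between $4L$ and $8L$. Finally, we show that no positive semidefinite estimator is consistent at any constant multiple of the threshold. When $d=o(L)$, the best such estimator is asymptotically the unrounded kernel matrix.

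## 1 Introduction

A clustering can be described by its clustering matrix, which records for each pair of points whether they belong together. Convex relaxations usually estimate this matrix first and extract labels afterwards. When outliers greatly outnumber inliers, they can imitate whole clusters, and the inliers cannot be identified. We can still ask for one matrix that is correct on most pairs of inliers, whichever points those turn out to be.

Srivastava et al. (2019) relax kernel clustering with outliers to a semidefinite program (Robust-SDP) and then to a linear program (Robust-LP). The second simply thresholds the Gaussian kernel matrix. Their guarantee for labels needs few outliers. However, their bound on the inlier part of the Robust-LP solution (their Theorem 1) does not involve the number of outliers at all. Its price is the condition $\mathrm{SNR}\ge8\sqrt d$, where $\mathrm{SNR}$ is the minimum distance between means divided by the sub-gaussian parameter.

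A simple example explains the $\sqrt d$. Two points at distance about $\sqrt{2d}$ may be two draws from one standard Gaussian, or members of two very tight clusters. The rest of the dataset can tell these cases apart, unless the outliers make both look possible. This raises our question: *for a given proportion of outliers, exactly how much separation does the inlier clustering matrix require, and which relaxations achieve it?*

### 1.1 Our Contributions

Let each cluster have weight at least $\alpha$ in the contaminated data, and put $L=\log(1/\alpha)$. As $d,L\to\infty$, the answer is as follows.

| Dimension | Threshold for $\mathrm{SNR}^2$ | Attained by |
|---|---|---|
| $d\le 2L$ | $2d$ | Robust-LP |
| $2L\le d\ll L^2$ | $4L$ | Robust-LP with one offset per point |
| $d\gtrsim L^2$ | $8L$ | a linear program of exponential size |

1. We prove these thresholds with matching upper and lower bounds (Theorem 1). The threshold stops growing at $d=2L$, and then doubles at $d\asymp L^2$. Except when $d\asymp L^2$, the risk falls from that of a coin toss to zero as the threshold is crossed.

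2. For $L\ll d\ll L^2$ and $\mathrm{SNR}^2=cL$ with $4<c<8$, we show that the minimax risk is $\exp\{-(1+o(1))(c-4)^2L^2/(32d)\}$ (Theorem 2).

3. We show that the semidefinite constraint is statistically harmful here (Theorem 3). For example, suppose $d=o(L)$ and the SNR is twice the threshold. Then Robust-LP has risk $e^{-\Omega(d)}$, whereas Robust-SDP has limiting risk above $0.27$ however it is tuned.

### 1.2 Related Work

Without outliers, errors exponentially small in $\mathrm{SNR}^2$ are known for Lloyd's algorithm (Lu and Zhou, 2016) and for semidefinite programs (Fei and Chen, 2018; Giraud and Verzelen, 2019). Chen and Yang (2021) obtain a sharp exact recovery threshold for Gaussians. Regev and Vijayaraghavan (2017) show that $\sqrt{\log r}$ is the right order of separation for learning $r$ spherical Gaussians from polynomially many samples. Jana et al. (2023, 2024) obtain optimal mislabeling rates with adversarial outliers, provided these are fewer than the smallest cluster. Dong et al. (2026) use thresholded distances for imbalanced isotropic Gaussian mixtures without outliers.

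A majority of outliers is the subject of list-decodable learning (Charikar et al., 2017). The closest result to ours is due to Diakonikolas et al. (2018, Theorem 1.5). They show that a short list can locate a sub-gaussian mean to accuracy $\Theta(\sqrt L)$ and no better. Such lists are applied to mixtures in that paper, by Diakonikolas et al. (2022) and by Dmitriev et al. (2024). Chen et al. (2025) study longer and more accurate lists. These works identify the scale $\sqrt L$ up to unspecified constants. To our knowledge, the sharp thresholds, the transition at $d\asymp L^2$ and the limit for semidefinite estimators are new.

Several of our tools are borrowed. Landa et al. (2021) observed that diagonal scaling of a Gaussian kernel removes the effect of unequal noise magnitudes. Small-sample averages as candidate centers go back to Inaba et al. (1994). Lemma 2 uses Le Cam's (1973) principle of testing between convex hulls. Searching over subsets with sub-gaussian tails, and hiding many shifted Gaussians under one distribution, both appear in Diakonikolas et al. (2018). The log-convexity step in Theorem 3 is the one used by O'Donnell et al. (2014) for locality-sensitive hashing.

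### 1.3 Paper Organization

Section 2 defines the model and the risk. Section 3 gives the formulations, and Section 4 states the results. All proofs are in the appendix.

## 2 Notation and Problem Setup

### 2.1 Notation

We write $\mathbf E_N$ for the all-ones matrix and $\langle\cdot,\cdot\rangle$ for the inner product of vectors or matrices. The letter $C$ denotes a universal constant that may change from line to line. A law with mean $\mu$ is *$\sigma$-sub-gaussian* if $\mathbb Ee^{\langle w,y-\mu\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$. We rescale so that $\sigma=1$, and the separation $\Delta$ is then the SNR. Half-spaces are closed.

### 2.2 Problem Setup

Fix $d$, $N\ge3$, $\Delta>0$ and $\alpha\le1/3$. An *instance* has any number $r$ of clusters, with weights $\pi_k\ge\alpha$ and $\sum_k\pi_k\le1$. Their laws $\mathcal D_k$ are 1-sub-gaussian, with means satisfying $\Delta_{kl}:=\|\mu_k-\mu_l\|\ge\Delta$ for $k\ne l$.

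Independently, each $i\in[N]$ receives the label $\phi_i=k$ with probability $\pi_k$, and then $y_i=\mu_k+\xi_i\sim\mathcal D_k$. With the remaining probability, $i$ is an outlier. An adversary places the outliers after seeing all inliers and labels. We write $\mathcal C_k=\{i:\phi_i=k\}$ and $n_k=|\mathcal C_k|$. For inliers $i,j$ we put $X^0_{ij}=\mathbb 1\{\phi_i=\phi_j\}$.

An estimator returns $\hat{\mathbf X}\in[0,1]^{N\times N}$. It may use $\alpha$ and $\Delta$, but not $r$. Let $(I,J)$ be a uniformly random pair of distinct indices, independent of everything else. Write $\mathbb P_{kl}$ and $\mathbb E_{kl}$ for conditioning on $\{\phi_I=k,\phi_J=l\}$. The risk is the worst mean error on an inlier block:
$$
R(\hat{\mathbf X})=\sup_{\text{instances}}\ \max_{k,l\in[r]}\ \mathbb E_{kl}\,|\hat X_{IJ}-X^0_{IJ}|.
$$
Let $R^*$ be its infimum over all estimators, and $R^*_{\rm psd}$ its infimum over those with $\hat{\mathbf X}\succeq0$. Both are non-increasing in $\Delta$. Both are at most $1/2$, the risk of $\mathbf E_N/2$.

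Srivastava et al. (2019) use the entrywise $\ell_1$ error on the inliers. Its expectation over off-diagonal entries, divided by the expected number of these entries, is at most $R$. Our lower bounds use only instances with $r=2$ and $\pi_1=\pi_2=\alpha$. They therefore hold for that loss too, up to a factor of 4, even if $r$ and the weights are known.

Throughout, we assume for a large universal constant $C_0$ that
$$
N/\log N\ \ge\ C_0\,d^2\alpha^{-5}. \tag{1}
$$
Asymptotic statements refer to sequences with $d\to\infty$ and $L=\log(1/\alpha)\to\infty$.

## 3 Robust Kernel Clustering Formulations

Let $K_{ij}=\exp(-\|y_i-y_j\|^2/2\theta^2)$ and $\gamma\in(0,1)$. The linear program of Srivastava et al. (2019) is
$$
\text{maximize }\ \langle\mathbf K-\gamma\mathbf E_N,\mathbf X\rangle\quad\text{subject to }\ 0\le X_{ij}\le1. \tag{Robust-LP}
$$
It is solved by $\hat X_{ij}=\mathbb 1\{\|y_i-y_j\|<h\}$, where $h^2=2\theta^2\log(1/\gamma)$. Robust-SDP adds the constraint $\mathbf X\succeq0$.

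The weakness of Robust-LP is that $\|y_i-y_j\|^2$ contains $\|\xi_i\|^2+\|\xi_j\|^2$, whose typical value can be anything from $0$ to $2d$. We therefore give each point its own offset:
$$
\text{maximize }\ \langle\mathbf K-\boldsymbol\gamma\boldsymbol\gamma^\top,\mathbf X\rangle\quad\text{subject to }\ 0\le X_{ij}\le1. \tag{Offset-LP}
$$
We take $\gamma_i=\exp(-(a_i+\tau/2)/2\theta^2)$, where $a_i$ estimates $\|\xi_i\|^2$. Let $B=\lceil2d+3L\rceil$. For $t\in[1,L]$ and an integer $q\in[1,B]$, define
$$
\begin{gathered}
b_-=2L+4t+2\log B,\qquad b_+=2B/q+2t+1,\\
G=\Delta^2-4\sqrt t\,\Delta-2b_--2b_+,\qquad\tau=2b_-+G/2 .
\end{gathered}\tag{2}
$$

> **Algorithm 1 (Offset-LP).** Input: $y_1,\dots,y_N$ and $\alpha,\Delta,t,q$.
>
> 1. Set $a_i=B$ for all $i$. Call each average of $q$ data points a *candidate*.
> 2. While some candidate $c$ satisfies $\|y_i-c\|^2\le a_i-1$ for at least $e^{-t}\alpha N$ indices $i$, select it and replace every $a_i$ by $\min\{a_i,\|y_i-c\|^2\}$.
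> 3. Put $T_{ij}=\|y_i-y_j\|^2-a_i-a_j$ and return $\hat X_{ij}=\mathbb 1\{T_{ij}<\tau\}$.

Each round lowers $\sum_ia_i$ by at least $e^{-t}\alpha N$. Hence there are at most $Be^t/\alpha$ rounds, and the running time is $N^{q+O(1)}$.

Offsets do not remove the term $\langle\xi_i,\xi_j\rangle$, which has order $\sqrt d$. For large $d$ we use a third program. Call $(S,\mu)$ *plausible* if $S\subseteq[N]$, $|S|\ge\alpha N/2$, and some 1-sub-gaussian law $\mathcal D$ with mean $\mu$ satisfies
$$
\frac{|\{i\in S:y_i\in H\}|}{|S|}\le4\,\mathcal D(H)+\alpha^4\quad\text{for every half-space }H. \tag{3}
$$
Let $u_S\in\mathbb R^N$ be the uniform probability vector on $S$. The program asks for one matrix that fits every plausible reading of the data:
$$
\begin{aligned}
\text{minimize }\ &z\quad\text{over } z\ge0,\ \mathbf X\in[0,1]^{N\times N}\\
\text{subject to }\ &u_S^\top\mathbf Xu_S\ge1-z&&\text{for plausible }(S,\mu),\\
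&u_S^\top\mathbf Xu_{S'}\le z&&\text{for plausible }(S,\mu),(S',\mu')\text{ with }\|\mu-\mu'\|\ge\Delta .
\end{aligned}\tag{Minimax-LP}
$$

## 4 Main Results

We first describe the three lemmas behind the results. The first says that the adversary can depress an offset by only about $2L$. A pair has two offsets, which is the source of the threshold $4L$.

**Lemma 1.** *For all $k,l$, with $\mathbb P_{kl}$-probability at least $1-Ce^{-t}$, Algorithm 1 gives*
$$
\|\xi_i\|^2-b_-\le a_i\le\|\xi_i\|^2+b_+\qquad\text{for } i=I,J.
$$

The second lemma is deterministic. Within a cluster, the difference of two points exceeds $h$ in a fixed direction with probability at most $e^{-h^2/4}$. A pair of clusters occupies a fraction of at least about $\alpha^2$ of all pairs. These two quantities balance at $h^2=8L$.

**Lemma 2.** *Let $t\in[1,L]$ and $\Delta\ge\sqrt{8(L+t)}+2\sqrt t$. For every dataset, the optimal value of Minimax-LP is at most $31e^{-t}$.*

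The third lemma reduces lower bounds to tests on two points. Given a probability measure $M$ on $\mathbb R^d$ with finite first moment, call a law $\mathcal D$ *admissible* if it is 1-sub-gaussian and $\mathcal D\le M/(3\alpha)$.

**Lemma 3.** *For every estimator with risk $R$, there is $f:\mathbb R^d\times\mathbb R^d\to[0,1]$ such that:*

*(i) $\int(1-f)\,d(\mathcal D\otimes\mathcal D)\le R$ for all admissible $\mathcal D$;*

*(ii) $\int f\,d(\mathcal D\otimes\mathcal D')\le R$ for all admissible $\mathcal D,\mathcal D'$ whose means are at least $\Delta$ apart;*

*(iii) if the estimator is positive semidefinite, then for all $\psi$ square-integrable under $M$,*
$$
\iint f(x,y)\psi(x)\psi(y)\,dM(x)\,dM(y)\ge-\frac{3}{2(N-1)}\int\psi^2dM .
$$

### 4.1 Estimation error

**Proposition 1 (Finite-sample bounds).** *Let $t>0$ in (a), and $t\in[1,L]$ in (b) and (c).*

*(a) If $\Delta\ge\sqrt{2d}+4\sqrt t$, then Robust-LP with $h=\sqrt{2d}+2\sqrt t$ has risk at most $e^{-t}$.*

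*(b) If $G>0$ in (2), then Algorithm 1 has risk at most*
$$
Ce^{-t}+\exp\Big(-\frac{G^2}{32d+8G}\Big).
$$
*A soft threshold in step 3 gives risk at most $Ce^{-t}+8d/(G^2+16d)$.*

*(c) If $\Delta\ge\sqrt{8(L+t)}+2\sqrt t$, then Minimax-LP has risk at most $Ce^{-t}$.*

Part (a) is the argument of Srivastava et al. (2019) with its constants optimized.

### 4.2 Separation threshold

**Theorem 1 (Sharp threshold).** *Fix $\epsilon\in(0,1)$ and define*
$$
\Delta_*^2=\begin{cases}\min\{2d,\,4L\}&\text{if }d=o(L^2),\\ 8L&\text{if }d=\Omega(L^2).\end{cases}
$$

*(a) If $\Delta^2\ge(1+\epsilon)\Delta_*^2$, then $R^*\to0$.*

*(b) If $\Delta^2\le(1-\epsilon)\Delta_*^2$, then $\liminf R^*>0$. If also $d/L^2$ tends to $0$ or $\infty$, then $R^*\to1/2$.*

*(c) If $d=\Theta(L^2)$, then $R^*\to1/2$ for $\Delta^2\le4(1-\epsilon)L$, and $\limsup R^*<1/2$ for $\Delta^2\ge4(1+\epsilon)L$.*

**Remark 1.** For $d=O(L)$, the estimator in part (a) runs in polynomial time. For $d=o(L^2)$, it runs in time $N^{o(\log N)}$.

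**Remark 2.** Any fixed rule $\hat X_{ij}=f(y_i,y_j)$ has risk at least $1/2-o(1)$ when $\Delta^2\le2(1-\epsilon)d$, whatever $\alpha$ is. Indeed, one standard Gaussian cluster gives the pair the same law as two point-mass clusters at independent Gaussian locations. So Robust-LP attains the optimal threshold exactly when $d\le(2+o(1))L$.

The value $8L$ also matters when $d\ll L^2$, where it marks a jump in the error exponent.

**Theorem 2 (Error between the two thresholds).** *Suppose $L=o(d)$, $d=o(L^2)$ and $\Delta^2=cL$ for a constant $c$. If $4<c<8$, then*
$$
\log\frac1{R^*}=(1+o(1))\,\frac{(c-4)^2L^2}{32\,d}=o(L),
$$
*and Algorithm 1 attains this exponent. If $c>8$, then $\log(1/R^*)=\Omega(L)$.*

### 4.3 Cost of the semidefinite constraint

The next result applies to Robust-SDP, with any data-dependent tuning. It also applies to every method that returns labels, since a matrix $\hat{\mathbf Z}\hat{\mathbf Z}^\top$ of cluster memberships is positive semidefinite.

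**Theorem 3 (Positive semidefinite estimators).**

*(a) $R^*_{\rm psd}\to0$ if and only if $\Delta^2/\min\{d,L\}\to\infty$.*

*(b) Suppose $d=o(L)$ and $\Delta^2=2\kappa d$ for a constant $\kappa>1$. Then $R^*_{\rm psd}\to x_\kappa$, the unique root in $(0,1/2)$ of*
$$x=(1-x)^\kappa.$$
*The limit is attained by $\hat{\mathbf X}=\mathbf K$ with $\theta^2=d/\log\frac1{1-x_\kappa}$.*

In case (b), rounding drives the error to zero. In contrast, the semidefinite program cannot improve in the worst case on a well-tuned kernel matrix. The example in the introduction is $x_4\approx0.2755$.

**Remark 3.** Our lower bounds are worst-case statements over sub-gaussian laws. We do not claim the same constants for exactly Gaussian clusters. We have not optimized the sample size (1), and we do not give a polynomial-time estimator at the threshold when $d\gg L$.

---

# Appendix

Throughout, $\delta=e^{-t}$, so that $\delta\ge\alpha$ when $t\le L$. The letters $g,g'$ denote independent standard Gaussian vectors.

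## A Background on Sub-Gaussian Vectors and Half-Spaces

**Tail bounds.** Let $\xi,\xi'$ be independent, centered and 1-sub-gaussian, and let $w$ be a unit vector. Then $\mathrm{Cov}(\xi)\preceq\mathbf I_d$, and $\xi-\xi'$ is $\sqrt2$-sub-gaussian. For $x\ge0$,
$$
\mathbb P(\langle w,\xi\rangle\ge x)\le e^{-x^2/2},\qquad\mathbb P(\langle w,\xi-\xi'\rangle\ge x)\le e^{-x^2/4}. \tag{4}
$$
Hsu et al. (2012) prove that
$$
\mathbb P\big(\|\xi\|^2>d+2\sqrt{dx}+2x\big)\le e^{-x}. \tag{5}
$$
In particular, $\mathbb P(\|\xi\|^2>B)\le\alpha$.

The inner product $W=\langle\xi,\xi'\rangle$ has $\mathbb EW=0$ and $\mathbb EW^2\le d$. For $0\le\lambda<1$,
$$
\mathbb Ee^{\pm\lambda W}\le\mathbb Ee^{\lambda^2\|\xi\|^2/2}=\mathbb Ee^{\lambda\langle g,\xi\rangle}\le(1-\lambda^2)^{-d/2}\le e^{d\lambda^2/(2(1-\lambda))}.
$$
Choosing $\lambda=x/(d+x)$ gives, for either sign,
$$
\mathbb P(\pm W\ge x)\le e^{-x^2/(2(d+x))}. \tag{6}
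$$

**Uniform bounds.** We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Let $P_n$ be the empirical measure of $n$ independent draws from $P$, and consider a class of sets with growth function $\mathcal S$. With probability at least $1-\beta$, every set $A$ in the class satisfies
$$
P_n(A)-P(A)\le\sqrt{\zeta P_n(A)},\qquad \zeta=\frac4n\log\frac{4\mathcal S(2n)}\beta.
$$
By the AM–GM inequality, this implies
$$
P_n(A)\le(1+\eta)P(A)+\zeta/\eta\qquad(0<\eta\le1). \tag{7}
$$
Half-spaces in $\mathbb R^d$ have $\mathcal S(2n)\le(2n+1)^{d+1}$.

Let $\mathcal E$ be the event that, for all $k$ and all half-spaces $H$,
$$
n_k\ge\frac{N\pi_k}2,\qquad|\{i\in\mathcal C_k:y_i\in H\}|\le N\Big(2\pi_k\mathcal D_k(H)+\frac{\alpha^5}{6d}\Big). \tag{8}
$$
This event does not depend on where the outliers are placed. Apply Chebyshev's inequality to each $n_k$. Apply (7), with $\eta=1$ and $\beta=1/N$, to the sets $\{\phi=k,\,y\in H\}$. Since $r\le1/\alpha$, condition (1) gives
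$$
\mathbb P(\mathcal E^c)\le\frac4{N\alpha^2}+\frac1N\le\alpha^3,\qquad\text{and hence}\qquad\mathbb P_{kl}(\mathcal E^c)\le\alpha .
$$
On $\mathcal E$, every $(\mathcal C_k,\mu_k)$ is plausible.

**From counts to probabilities.** Suppose that $\mathcal B\subseteq\mathcal C_k$ is determined by the data and labels, and that $|\mathcal B|\le\beta N\pi_k$ on $\mathcal E$. Then
$$
\mathbb P_{kl}(I\in\mathcal B)\le\alpha+\frac{\beta N\pi_k\,\mathbb En_l}{N(N-1)\pi_k\pi_l}\le\alpha+2\beta. \tag{9}
$$

## B Proof of Lemma 1

By symmetry, it suffices to treat $I$. Note that $B\le6d/\alpha$.

*Lower bound.* Suppose $a_I<\|\xi_I\|^2-b_-$. One possibility is that $\|\xi_I\|^2>B$, which has probability at most $\alpha$. Otherwise, for some selected candidate $c$, the point $y_I$ lies in
$$
\begin{aligned}
H_c&=\{y:\|y-c\|^2\le\|y-\mu_k\|^2-b_-\}\\
&=\{y:\langle c-\mu_k,y-\mu_k\rangle-\tfrac12\|c-\mu_k\|^2\ge\tfrac12b_-\}.
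\end{aligned}
$$
This set is a half-space or is empty. The exponential Markov inequality gives $\mathcal D_k(H_c)\le e^{-b_-/2}=\alpha\delta^2/B$ for every $c$. At most $B/(\alpha\delta)$ candidates are selected. So on $\mathcal E$, the number of points of $\mathcal C_k$ in their half-spaces is at most
$$
\frac B{\alpha\delta}\,N\Big(\frac{2\pi_k\alpha\delta^2}B+\frac{\alpha^5}{6d}\Big)\le N\Big(2\pi_k\delta+\frac{\alpha^3}\delta\Big)\le3\delta N\pi_k .
$$
Now apply (9).

*Upper bound.* Let $F$ consist of the first $q$ indices of $\mathcal C_k$, or all of them if $n_k<q$. By (1), $|F|\le B\le\delta N\pi_k$. By (9), $I\notin F$ except with probability $C\delta$.

Condition on the labels and on $(I,J)$, with $I\notin F$. Then $|F|=q$, so the average $\bar c$ of the points in $F$ is a candidate. The vector $v=\bar c-\mu_k$ is centered, $q^{-1/2}$-sub-gaussian and independent of $\xi_I$.

By (5), $\|v\|^2\le B/q$ except with probability $\alpha$. By the exponential Markov inequality, $-2\langle v,\xi_I\rangle\le\|v\|^2+2t$ except with probability $\delta$. When both hold,
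$$
\|y_I-\bar c\|^2\le\|\xi_I\|^2+2B/q+2t .
$$
When the algorithm stops, fewer than $\delta\alpha N$ indices satisfy $a_i\ge\|y_i-\bar c\|^2+1$. A last application of (9) completes the proof. ∎

## C Proof of Lemma 2

Let $(S,\mu)$ and $(S',\mu')$ be plausible, and draw $i\in S$ and $j\in S'$ uniformly and independently. Apply (3) to one point at a time, and then use (4). For each unit vector $w$ and each $x\ge0$, this gives
$$
\mathbb P\big(\langle w,(y_i-\mu)-(y_j-\mu')\rangle\ge x\big)\le4\big(4e^{-x^2/4}+\alpha^4\big)+\alpha^4=16e^{-x^2/4}+5\alpha^4. \tag{10}
$$

If there is no constraint of the second kind, then $\mathbf X=\mathbf E_N$ has value $0$. Otherwise we use the minimax theorem, noting that there are finitely many constraints. The optimal value equals
$$
\max_{p,\mathbf P,\mathbf Q}\ \min_{\mathbf X\in[0,1]^{N\times N}}\big[p\langle\mathbf P,\mathbf E_N-\mathbf X\rangle+(1-p)\langle\mathbf Q,\mathbf X\rangle\big]\ \le\ \max_{\mathbf P,\mathbf Q}\sum_{i,j}\min\{P_{ij},Q_{ij}\}.
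$$
Here $p\in[0,1]$. The matrix $\mathbf P$ is a convex combination of the $u_Su_S^\top$ from constraints of the first kind. The matrix $\mathbf Q$ is a convex combination of the $u_Su_{S'}^\top$ from constraints of the second kind.

Put $h=\sqrt{8(L+t)}$. For each term $u_Su_{S'}^\top$ of $\mathbf Q$, fix means $\mu,\mu'$ that witness its constraint, and let $w$ be the unit vector along $\mu-\mu'$. Delete from this term all entries with $\langle w,y_i-y_j\rangle<h$. Call the resulting combination $\mathbf Q'$. Since $\Delta-h\ge2\sqrt t$, (10) shows that the deleted mass is at most $16\delta+5\alpha^4\le21\delta$.

Each truncated term has entries at most $4/(\alpha N)^2$. It is supported on a set $\{(i,j):\langle w,y_i-y_j\rangle\ge h\}$. By (10) with $(S',\mu')=(S,\mu)$, this set has $\mathbf P$-mass at most $16\alpha^2\delta^2+5\alpha^4\le21\alpha^2\delta^2$. Hence $\langle\mathbf P,\mathbf Q'\rangle\le84\delta^2/N^2$. By the Cauchy–Schwarz inequality,
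$$
\sum_{i,j}\min\{P_{ij},Q_{ij}\}\le21\delta+\sum_{i,j}\sqrt{P_{ij}Q'_{ij}}\le21\delta+N\sqrt{\langle\mathbf P,\mathbf Q'\rangle}\le31\delta .\qquad∎
$$

## D Proof of Lemma 3

The mean of an admissible law has norm at most $\int\|y\|\,dM/(3\alpha)$. So we can choose a point $x_\infty$, not an atom of $M$, at distance at least $\Delta$ from all these means. Let $\mathcal D_\infty$ be the point mass there, and put $\bar M=\frac23M+\frac13\mathcal D_\infty$. Define $f(x,y)$ as the expectation of $\hat X_{IJ}$ when $y_I=x$, $y_J=y$, and the other points are independent draws from $\bar M$.

Let $(\mathcal D_1,\mathcal D_2)$ be $(\mathcal D,\mathcal D_\infty)$ for (i), and $(\mathcal D,\mathcal D')$ for (ii). Give both clusters weight $\alpha$. In either case $\bar M-\alpha\mathcal D_1-\alpha\mathcal D_2$ is a nonnegative measure. The adversary draws the outliers independently from its normalization.

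Under $\mathbb P_{kl}$, the points other than $y_I,y_J$ are then independent draws from $\bar M$, and are independent of $(y_I,y_J)$. The error on block $(1,1)$ gives (i), and the error on block $(1,2)$ gives (ii).

For (iii), set $\psi(x_\infty)=0$ and draw all points from $\bar M$. Since $\hat X_{ii}\le1$,
$$
0\le\mathbb E\sum_{i,j}\hat X_{ij}\psi(y_i)\psi(y_j)\le\tfrac49N(N-1)\iint f(x,y)\psi(x)\psi(y)\,dM\,dM+\tfrac23N\int\psi^2dM.\qquad∎
$$

## E Proof of Proposition 1

**(a)** We have $h^2>2(d+2\sqrt{dt}+2t)$. So (5), applied to $(\xi_I-\xi_J)/\sqrt2$, bounds the error on diagonal blocks by $\delta$. For $k\ne l$, let $w$ be the unit vector along $\mu_k-\mu_l$. Then
$$
\|y_I-y_J\|\ge\Delta+\langle w,\xi_I-\xi_J\rangle. \tag{11}
$$
By (4), the right side is below $h$ with probability at most $e^{-(\Delta-h)^2/4}\le\delta$.

**(b)** With $W=\langle\xi_I,\xi_J\rangle$, we have
$$
T_{IJ}=\Delta_{kl}^2+2\langle\mu_k-\mu_l,\xi_I-\xi_J\rangle-2W+(\|\xi_I\|^2-a_I)+(\|\xi_J\|^2-a_J).
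$$
For $k=l$, the first two terms vanish. For $k\ne l$, (4) shows that their sum is at least $\Delta_{kl}^2-4\sqrt t\Delta_{kl}$, except with probability $\delta$. This is at least $\Delta^2-4\sqrt t\Delta$, because $G>0$ forces $\Delta>4\sqrt t$. By Lemma 1, outside an event of probability $C\delta$,
$$
T_{IJ}\le\tau-\tfrac G2-2W\quad(k=l),\qquad T_{IJ}\ge\tau+\tfrac G2-2W\quad(k\ne l). \tag{12}
$$
An error then requires $-W\ge G/4$ in the first case, or $W\ge G/4$ in the second. The first claim follows from (6).

For the soft threshold, let $\hat X_{ij}$ be $\frac12+s(\tau-T_{ij})$ clipped to $[0,1]$, with $s=2G/(G^2+16d)$. Under (12), the error is at most $(\frac12-Z)_+\le\frac12(1-Z)^2$, where $Z=s(G/2\pm2W)$. The last bound has expectation at most
$$
\tfrac12\big[(1-sG/2)^2+4s^2d\big]=\frac{8d}{G^2+16d}.
$$

**(c)** On $\mathcal E$, the true clusters are plausible. By Lemma 2, the total error on $\mathcal C_k\times\mathcal C_l$ is then at most $31\delta n_kn_l$. Also $\mathbb En_kn_l\le2N(N-1)\pi_k\pi_l$. The risk is therefore at most $62\delta+\alpha$. ∎

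## F Proofs of Theorems 1 and 2

We need two constructions. In the first, one sub-gaussian cluster is made of at most $1/(3\alpha)$ atoms, and each atom could itself be a cluster.

**Lemma 4.** *If $\Delta^2\le(1-\epsilon)\min\{2d,4L\}$, then $R^*\to1/2$.*

*Proof.* Fix a small $\eta>0$, and put
$$
p=\min\Big\{d,\Big\lfloor\frac{2L}{1+2\eta}\Big\rfloor\Big\},\qquad n_0=\lceil e^{(1+\eta)p/2}\rceil .
$$
Let $U$ be uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p\subseteq\mathbb R^d$. Its one-dimensional marginals have $2j$-th moment $(2j-1)!!\,p^j/(p(p+2)\cdots(p+2j-2))$, so $U$ is 1-sub-gaussian.

Draw $n_0$ points from $U$, and let $M_0$ be uniform on these points and their negatives. In (7) with $\beta=1/2$, we have $\zeta=O(p^2/n_0)$. So for large $p$, some realization satisfies
$$
M_0(|\langle w,y\rangle|\ge x)\le(1+\eta)\,U(|\langle w,y\rangle|\ge x)+\eta e^{-p/2}\,\mathbb 1\{x\le\sqrt p\}
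$$
for all unit $w\in\mathbb R^p$ and all $x>0$. Integrate against $\lambda\sinh(\lambda x)\,dx$ and use the symmetry of $M_0$. This gives
$$
\int e^{\lambda\langle w,y\rangle}dM_0-1\le(1+\eta)(e^{\lambda^2/2}-1)+\eta e^{-p/2}\big(\cosh(\lambda\sqrt p)-1\big).
$$

For $j\ge1$, we have $p^je^{-p/2}\le(2j/e)^j\le(2j-1)!!$. The first inequality follows by maximizing over $p$, and the second from Stirling's bounds. Comparing Taylor coefficients gives
$$
e^{-p/2}\big(\cosh(\lambda\sqrt p)-1\big)\le e^{\lambda^2/2}-1.
$$
Hence
$$
\int e^{\lambda\langle w,y\rangle}dM_0\le1+(1+2\eta)(e^{\lambda^2/2}-1)\le e^{(1+2\eta)\lambda^2/2}.
$$

Let $M$ be $M_0$ scaled by $(1+2\eta)^{-1/2}$. It is 1-sub-gaussian, and so it is admissible for itself. Eventually $2n_0\le1/(3\alpha)$, so the point mass at each atom of $M$ is admissible too.

The atoms have squared norm $s=p/(1+2\eta)$. Independent $x,x'\sim M$ satisfy $\mathbb E\langle x,x'\rangle^2\le s$, so $\|x-x'\|^2=2s+O_P(\sqrt s)$. For small $\eta$, this exceeds $\Delta^2$ with probability $1-o(1)$.

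Lemma 3(ii), applied to pairs of point masses, now gives $\mathbb Ef(x,x')\le R+o(1)$. Lemma 3(i), applied to $M$, gives $1-\mathbb Ef(x,x')\le R$. Adding the two inequalities proves the claim. ∎

In the second construction, the adversary hides two clusters whose means are negatively correlated. In high dimension, this correlation cannot be seen from a pair of points.

**Lemma 5.** *Suppose $L=o(d)$ and $\Delta^2=cL$ with $4<c<8$. If $d=\Omega(L^2)$, then $\liminf R^*>0$. If $d/L^2\to\infty$, then $R^*\to1/2$. If $d=o(L^2)$, then*
$$\log(1/R^*)\le(1+o(1))\frac{(c-4)^2L^2}{32d}.$$

*Proof.* Fix a small $\eta>0$, and define $v$ and $\rho$ by
$$
dv=2(1-\eta)L,\qquad2d(v+\rho)=(1+\eta)cL .
$$
Since $4<c<8$, we have $0<\rho\le v$ for small $\eta$. Moreover, $v\to0$ and
$$
d\rho^2=\Big(\frac{c-4}2+O(\eta)\Big)^2\frac{L^2}d. \tag{13}
$$
Put $s^2=1-v$ and $M=\frac12\mathcal N(0,\mathbf I_d)+\frac12\mathcal N(0,s^2\mathbf I_d)$. The law $\mathcal N(0,\mathbf I_d)$ is admissible once $\alpha\le1/6$.

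Let $b=\eta\sqrt L/10$. Let $\mathcal D_\mu$ be the law of $\mu+sg$ conditioned on $|\langle g,\mu\rangle|\le b\|\mu\|$. It has mean $\mu$. It is 1-sub-gaussian, because conditioning a coordinate $g_1$ on $|g_1|\le b$ only decreases $\mathbb E\cosh(\lambda g_1)$.

If $\|\mu\|^2\le(2-\eta)L$, the density of $\mathcal D_\mu$ with respect to $\mathcal N(0,s^2\mathbf I_d)$ is eventually at most
$$
2\exp\Big(\frac{\|\mu\|^2}{2s^2}+\frac{b\|\mu\|}s\Big)\le2e^{(1-\eta/4)L}\le\frac1{6\alpha}.
$$
So $\mathcal D_\mu$ is admissible.

Draw $(\mu,\mu')$ with independent centered Gaussian coordinate pairs, each having variances $v$ and covariance $-\rho$. By chi-square concentration, with probability $1-e^{-\Omega(d)}$ both squared norms are at most $(2-\eta)L$ and $\|\mu-\mu'\|^2\ge cL$.

Let $\Gamma_x$ be the law of two standard Gaussian vectors with coordinatewise correlation $x$. Without the conditioning, $(\mu+sg,\mu'+sg')$ has law $\Gamma_{-\rho}$. The conditioning changes this law by at most $4e^{-b^2/2}$ in total variation. Therefore Lemma 3 gives
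$$
2R+e^{-\Omega(L)}\ \ge\ \int(1-f)\,d\Gamma_0+\int f\,d\Gamma_{-\rho}\ \ge\ \int\min\{d\Gamma_0,d\Gamma_{-\rho}\}. \tag{14}
$$

If $d/L^2\to\infty$, the Kullback–Leibler divergence between these two laws is $O(d\rho^2)\to0$. By Pinsker's inequality, the right side of (14) tends to $1$.

In general, consider the log-likelihood ratios of $\Gamma_{-\rho/2}$ to $\Gamma_0$ and to $\Gamma_{-\rho}$. Under $\Gamma_{-\rho/2}$, each is a sum of $d$ independent terms with mean $\rho^2/8+O(\rho^3)$ and variance $O(\rho^2)$. To see this, pass to normalized sums and differences of coordinates, which under $\Gamma_x$ are independent with variances $1\pm x$.

By Chebyshev's inequality, with $\Gamma_{-\rho/2}$-probability at least $1/2$, both log-ratios are at most
$$
\Lambda=\big(\tfrac18+O(\rho)\big)d\rho^2+C\rho\sqrt d.
$$
So the right side of (14) is at least $e^{-\Lambda}/2$. By (13), $\Lambda=o(L)$, and the term $e^{-\Omega(L)}$ is negligible. If $d=\Omega(L^2)$, then $\Lambda=O(1)$. If $d=o(L^2)$, then $\Lambda=(1+o(1))d\rho^2/8$, and we let $\eta\to0$ in (13). ∎

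*Proof of Theorem 1.* For (a), monotonicity lets us assume $\Delta^2=(1+\epsilon)\Delta_*^2$.

- If $d\le2L$, use Proposition 1(a) with $t=\sqrt d$.
- If $2L<d=o(L^2)$, use Proposition 1(b) with $t=\sqrt L$ and $q=\lceil2B/(\epsilon L)\rceil$. Eventually $\epsilon L\le G\le8L$, so the risk tends to zero. Here $q=O(d/L)$, which also proves Remark 1.
- If $d=\Omega(L^2)$, use Proposition 1(c) with $t=\sqrt L$.

Part (b) follows from Lemmas 4 and 5 and monotonicity. The first claim of (c) is Lemma 4. For the second, take $\Delta^2=4(1+\epsilon)L$, with $t$ and $q$ as in the second case above. Then $G^2/d$ is bounded away from zero, and the soft threshold in Proposition 1(b) gives $\limsup R^*<1/2$. ∎

*Proof of Theorem 2.* Let $4<c<8$. Lemma 5 gives the upper bound on $\log(1/R^*)$. For the matching bound, use Proposition 1(b) with $q=B$ and $t=L\sqrt{L/d}$, so that $L^2/d\ll t\ll L$. Then $G=(c-4-o(1))L=o(d)$, and the term $Ce^{-t}$ is negligible.

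If $c>8$, use Proposition 1(c) with $t=\beta L$ for a sufficiently small constant $\beta>0$. ∎

## G Proof of Theorem 3

**Lower bounds.** Fix constants $v>1$, $s\in(0,1)$ and $0<\rho_1<\rho_0<\rho_2<1$, where $\rho_0=1-1/v$. Put
$$
A=5+\log\frac v{s^2}+\log\frac1{1-\rho_2}.
$$
Suppose that integers $p\to\infty$ satisfy
$$
p\le\min\{d,L/A\},\qquad\limsup\frac{\Delta^2}{2p}<v(1-\rho_1)-s^2. \tag{15}
$$

Take $M=\mathcal N(0,v\mathbf I_p)$ on $\mathbb R^p\subseteq\mathbb R^d$. For $s'\in\{s,1\}$ and $\|\mu\|^2\le2vp$, consider the law of $\mu+s'g$ conditioned on $\|g\|^2\le2p$. It has mean $\mu$. It is 1-sub-gaussian, because $\mathbb E[\cosh\langle w,g\rangle\mid\|g\|]$ increases with $\|g\|$. On its support we have $\|y\|^2\le8vp$. So its density with respect to $M$ is at most $2(v/s^2)^{p/2}e^{4p}$, which is eventually at most $1/(3\alpha)$. All these laws are therefore admissible.

Take a positive semidefinite estimator with risk $R$, and let $f$ be given by Lemma 3. Let $F(\rho)$ be the mean of $f$ on a Gaussian pair with marginals $M$ and coordinatewise correlation $\rho$. We generate such pairs in two ways.

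- Draw one mean from $\mathcal N(0,(v-1)\mathbf I_p)$ and use $s'=1$. Two points from this cluster have correlation $\rho_0$.
- Draw two Gaussian means with coordinate variances $v-s^2$ and covariance $\rho_1v$, and use $s'=s$. One point from each cluster gives correlation $\rho_1$. By (15), the means are at least $\Delta$ apart with probability $1-o(1)$.

The restrictions on the norms of the means and of $g$ fail with probability $o(1)$. So Lemma 3(i) and (ii) give
$$
F(\rho_0)\ge1-R-o(1),\qquad F(\rho_1)\le R+o(1).
$$

Let $(\psi_a)_{a\in\mathbb N^p}$ be the orthonormal Hermite polynomials for $M$. By Mehler's formula,
$$
F(\rho)=\sum_a\rho^{|a|}\iint f(x,y)\psi_a(x)\psi_a(y)\,dM\,dM .
$$
Since $\sum_a\rho^{|a|}=(1-\rho)^{-p}$, Lemma 3(iii) shows that
$$
\tilde F(\rho)=F(\rho)+\frac3{2(N-1)}(1-\rho)^{-p}
$$
is a power series with nonnegative coefficients. The added term is $o(1)$ for $0\le\rho\le\rho_2$, because $N\ge e^L\ge e^{Ap}$.

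Define $\omega\in(0,1)$ by $\rho_0=\rho_1^\omega\rho_2^{1-\omega}$. Hölder's inequality gives $\tilde F(\rho_0)\le\tilde F(\rho_1)^\omega\tilde F(\rho_2)^{1-\omega}$, and $F(\rho_2)\le1$. All the error terms are uniform over estimators. Hence $x=\liminf R^*_{\rm psd}$ satisfies
$$
1-x\le x^\omega. \tag{16}
$$
In particular, $x>0$.

For (a), suppose that $\Delta^2=O(\min\{d,L\})$ along a subsequence. Take $s=\rho_1=1/2$, $\rho_2=1-1/(2v)$ and $p=\lfloor\min\{d,L\}/A\rfloor$. Since $A=O(\log v)$, condition (15) holds for a large constant $v$. Thus $R^*_{\rm psd}$ does not tend to zero.

For (b), take $p=d$ and $\rho_1=1-(\kappa+2s^2)/v$, with $v$ large. Condition (15) holds because $d=o(L)$. In (16), let $\rho_2\to1$, then $v\to\infty$, and then $s\to0$. The exponent $\omega$ tends to $1/\kappa$. So $(1-x)^\kappa\le x$, which means $x\ge x_\kappa$.

**Upper bounds.** The matrix $\mathbf K$ is positive semidefinite. Jensen's inequality gives $\mathbb E_{kk}K_{IJ}\ge e^{-d/\theta^2}$. If $\Delta\to\infty$, then (4) and (11) give, for $k\ne l$,
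$$
\mathbb E_{kl}K_{IJ}\le e^{-(1-o(1))\Delta^2/2\theta^2}+o(1).
$$
With $\theta$ as in (b), both kinds of error are at most $x_\kappa+o(1)$. This proves (b). If $\Delta^2/d\to\infty$, any choice $d\ll\theta^2\ll\Delta^2$ makes the risk vanish.

It remains to treat $\Delta^2/L\to\infty$. Start with all indices unassigned. While some plausible $(S,\mu)$ contains at least $\alpha^2N$ unassigned indices, assign them the center $c_i=\mu$. There are at most $\alpha^{-2}$ rounds. Set $c_i=0$ for the remaining indices. On $\mathcal E$, fewer than $\alpha^2N$ of these belong to $\mathcal C_k$.

Suppose that a selected $(S,\mu)$ has $\|\mu-\mu_k\|\ge\sqrt{32L}$. Split $S\cap\mathcal C_k$ by the hyperplane that bisects the two means. Apply (3) and (4) to $S$ on the side of $\mu_k$, and to $\mathcal C_k$ on the side of $\mu$. On $\mathcal E$, this gives
$$
|S\cap\mathcal C_k|\le2N(4e^{-4L}+\alpha^4)=10\alpha^4N .
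$$
So at most $11\alpha^2N$ members of $\mathcal C_k$ have $\|c_i-\mu_k\|\ge\sqrt{32L}$. By (9), with $\mathbb P_{kl}$-probability $1-O(\alpha)$, both $c_I$ and $c_J$ lie within $\sqrt{32L}$ of their true means. The Gaussian kernel matrix of the centers $c_i$, with $L\ll\theta^2\ll\Delta^2$, is then a positive semidefinite estimator with vanishing risk. ∎
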